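# Typical failure of selfish gradient ascent with long memory in iterated games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player who commits to a strategy in an iterated game can make cooperation the co-player's best reply. Whether the co-player finds that reply is another matter. Chen and Zinger proved that a memory-one learner does so against zero-determinant strategies of positive slope in the standard prisoner's dilemma. Mirani and McAvoy observed numerically that gradient ascent can get stuck in other settings. We prove that for learners with long memory, getting stuck is the typical outcome.

We consider discounted two-action games of large expected length $L$. The learner remembers at least $L\log L$ rounds, draws its initial cooperation probabilities independently (for example, uniformly), and runs projected gradient ascent. The opponent uses any fixed finite-memory strategy that has a single recurrent class and is not an equalizer. Given any pure target strategy, with probability at least $1-e^{-cL}$ the learner departs from it in a positive fraction of rounds at every stage of learning. If the best reply is strict, as it is against the zero-determinant strategies above, the learner permanently loses a constant payoff per round. Against a deterministic, aperiodic opponent such as tit-for-tat, with $\mathrm{Beta}(\alpha,\alpha)$ initial probabilities and small $\alpha$, both payoffs stay close to those of coin tossing. Implementation errors at a fixed rate restore convergence, but an appreciable gain then takes exponentially many steps in $L$.

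## 1 Introduction

Iterated games are a basic model of reciprocity. When two individuals meet repeatedly, each can reward or punish what the other did before, and cooperation can pay even though defection is dominant in a single encounter [1, 2].

Press and Dyson [3] showed how precisely these incentives can be set. In the iterated prisoner's dilemma, a zero-determinant (ZD) strategy ties the two payoffs together by a linear equation. If the slope is positive, the co-player can help itself only by helping the ZD player. This and related forms of payoff control [4] are useful to the extent that a self-interested co-player really arrives at its best reply. Press and Dyson conjectured that an adapting memory-one player does. Chen and Zinger [5] proved this for the standard range of payoffs, and Miyagawa, Mamiya and Ichinose [6] extended the proof to discounted games.

Mirani and McAvoy [7] found that the conclusion is fragile. For other payoffs, or against other strategies, projected gradient ascent can end at a suboptimal point. They sampled initial strategies at random to estimate how often this happens. They also suggested that the class of robust situations is small, and that gradient ascent is in general either unreliable or slow. In their experiments against ZD strategies, however, the optimum remained the most frequent outcome. The existence of traps leaves open whether a typical learner falls into one.

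In this paper we answer that question for learners with long memory, including those free to use any behavioral strategy. In a long discounted game, a randomly initialized learner fails with probability exponentially close to one. More precisely, a finite-memory opponent that has a single recurrent class and is not an equalizer cannot teach it any prescribed pure behavior (Theorem 1). When the best reply is strict, the loss per round stays bounded away from zero as the game gets longer (Corollary 1). This includes the ZD strategies that are robust against memory-one learners. Against deterministic, aperiodic opponents, a learner whose initial strategy is nearly pure gains almost nothing (Theorem 2). We finish by examining implementation errors.

## 2 Model and summary of previous results

Players $X$ and $Y$ choose actions $x_t,y_t\in\{C,D\}$ in rounds $t=0,1,\dots$. Player $Y$ receives $u_t=u(x_t,y_t)$. The game need not be symmetric, and we rescale both players' payoffs to lie in $[0,1]$. With discount factor $\lambda<1$, the expected length of the game is $L=1/(1-\lambda)$, and
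$$\pi_Y=(1-\lambda)\sum_{t\ge0}\lambda^t\,\mathrm E\,u_t .$$
The payoff $\pi_X$ is defined in the same way.

Player $X$ uses a fixed strategy of memory $m\ge1$. Its *state* $z$ is the record of the last $m$ rounds, or the whole history if that is shorter. It plays $x$ with probability $p(x|z)$, and the next state is written $z\cdot xy$. We keep only states and histories that can occur against this strategy.

When $Y$ tosses a fair coin in each round, the state follows a Markov chain. We call $X$ *unichain* if this chain has a single recurrent class. Every memory-one strategy other than "repeat your own last action" is unichain. A unichain strategy is an *equalizer* [8] if, once in its recurrent class, it gives $Y$ the same long-run average payoff whatever $Y$ does.

Player $Y$ has memory $n\in\{1,2,\dots,\infty\}$. Its strategy $\mathbf q$ has one parameter in $[0,1]$ for each history of length at most $n$. After a longer history it uses the parameter indexed by the last $n$ rounds. We write $q(s)$ for its probability of cooperating after history $s$, and $q(y|s)$ for its probability of playing $y$. The case $n=1$ is the learner of [5–7], and $n=\infty$ gives all behavioral strategies. We say that $Y$ has *long memory* if
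$$n\ge d:=\max\{m,\lceil L\log L\rceil\}.$$

### 2.1 Payoff control and zero-determinant strategies

A prisoner's dilemma has payoffs $T>R>P>S$. A *positively correlated ZD* (pcZD) strategy is a memory-one strategy whose cooperation probabilities, indexed by the last pair $xy$, are
$$
\begin{aligned}
p_{CC}&=1-\phi(\chi-1)(R-\kappa), & p_{CD}&=1-\phi\,(\kappa-S+\chi(T-\kappa)),\\
p_{DC}&=\phi\,(T-\kappa+\chi(\kappa-S)), & p_{DD}&=\phi(\chi-1)(\kappa-P),
\end{aligned}\tag{1}
$$
with $\phi>0$ and $\chi\ge1$. Its first move is arbitrary. In the undiscounted limit it enforces $\pi_X-\kappa=\chi(\pi_Y-\kappa)$ [3].

More generally, payoff control aims to make one behavior clearly best for $Y$. We say that $X$ has a *strict best reply* $\sigma$, a map from states to actions, if there are $g^*\in\mathbb R$, $\Delta^*>0$ and a function $h^*$ on states such that
$$
\sum_x p(x|z)\big[u(x,y)+h^*(z\cdot xy)\big]-h^*(z)\quad
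\begin{cases}=g^* & \text{if } y=\sigma(z),\\ \le g^*-\Delta^* & \text{otherwise.}\end{cases}\tag{2}
$$
This is the usual optimality equation for long-run average payoff [9], with no ties.

### 2.2 Robustness of selfish optimization

Suppose that $2P<S+T<2R$ and that $X$ uses a pcZD strategy. Chen and Zinger [5] showed that in the undiscounted game, every payoff-increasing adapting path of a memory-one learner ends in cooperation. The same holds for the discounted versions of these strategies [6]. Mirani and McAvoy [7] restricted the form of the endpoints of memory-one gradient ascent and exhibited suboptimal ones numerically.

Related results come from reinforcement learning, since a fixed opponent defines a Markov decision process. Projected policy gradient converges to an optimum if the process starts in every state with positive probability [10–12]. Without that assumption it has suboptimal stationary points [11], which are the policies that are greedy only at the states they visit [13]. Specially constructed environments can also make gradient methods exponentially slow [10, 14].

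These negative results use particular environments or particular starting points. As far as we know, none shows that a random starting point fails permanently with probability tending to one.

## 3 Methods and results

The learner draws the parameters of its initial strategy $\mathbf q^0$ independently from a distribution $\rho$ on $[0,1]$. We always assume that **the support of $\rho$ contains $0$ and $1$, and $\rho((0,1))>0$**. The uniform distribution and the arcsine distribution used in [7] both qualify. As in [7], the learner then runs projected gradient ascent,
$$
\mathbf q^{k+1}=\mathrm{proj}\big(\mathbf q^k+\eta_k\nabla\pi_Y(\mathbf q^k)\big),\tag{3}
$$
where $\mathrm{proj}$ clips each coordinate to $[0,1]$. We allow any learning rates $0\le\eta_k\le L$, so every fixed rate is covered once $L$ is large. Theorems 1 and 2 and Corollary 1 hold simultaneously for all such sequences of rates.

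A pure strategy $\sigma$ assigns an action to every history. We say that $Y$ *departs* from $\sigma$ in a round if its action differs from the one that $\sigma$ assigns to the history so far.

**Theorem 1.** *Let $X$ be a finite-memory strategy that is unichain and not an equalizer. There are $c>0$ and $L_0$, depending only on the game, $X$ and $\rho$, with the following property. Let $L\ge L_0$, let $Y$ have long memory, and let $\sigma$ be any pure strategy. With probability at least $1-e^{-cL}$ over $\mathbf q^0$, every iterate $\mathbf q^k$ satisfies*
$$
\Pr\nolimits_{\mathbf q^k}\big(Y\text{ departs from }\sigma\text{ in fewer than }cL\text{ of the first }\lfloor L\rfloor\text{ rounds}\big)\le e^{-cL}.
$$

The mechanism is as follows. An action can look poor because the untrained play that follows it is poor. If its probability is already small, it is abandoned before that play has been improved. The play following the other action can only get better, so the comparison never reverses. We call such an action *closed*. The proof shows that closed actions can be recognized from $\mathbf q^0$ alone, and that any prescribed course of play is very likely to run into them. All proofs are in the appendices.

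### 3.1 When $X$ uses a pcZD strategy

Taking $\sigma$ to be a best reply turns Theorem 1 into a statement about payoffs. Let $\pi_Y^{\max}$ be the largest payoff that $Y$ can obtain against $X$.

**Corollary 1.** *Let $X$ be a unichain finite-memory strategy with a strict best reply. There is $c>0$ such that, for all large $L$ and every long-memory learner, with probability at least $1-e^{-cL}$,*
$$\sup_k\pi_Y(\mathbf q^k)\le\pi_Y^{\max}-c .$$
*This applies to every pcZD strategy in every prisoner's dilemma with $S+T<2R$. In that case $X$ also receives, at every step, at least $c$ less than it would against unconditional cooperation.*

Against a memory-one opponent, longer memory does not enlarge the set of attainable payoffs [3]. Corollary 1 shows that it does change which payoffs are learned. Even within the range of the Chen–Zinger theorem, only an exponentially small fraction of initial strategies ever come close to the optimum.

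### 3.2 When $X$ uses a deterministic strategy

The constant in Corollary 1 is not explicit, but the loss can be essentially everything there was to learn. The distributions $\mathrm{Beta}(\alpha,\alpha)$ include the uniform ($\alpha=1$) and the arcsine ($\alpha=1/2$). They give fully mixed initial strategies that become nearly pure as $\alpha\to0$. Let $g_X$ and $g_Y$ be the long-run payoffs when $Y$ tosses a fair coin in every round.

**Theorem 2.** *Let $X$ be a deterministic finite-memory strategy that is unichain and not an equalizer, and whose recurrent class is aperiodic. For every $\varepsilon>0$ there are $\alpha_0,c,L_0>0$ with the following property. If $\rho=\mathrm{Beta}(\alpha,\alpha)$ with $\alpha\le\alpha_0$, if $L\ge L_0$, and if $Y$ has long memory, then with probability at least $1-e^{-cL}$,*
$$
|\pi_X(\mathbf q^k)-g_X|\le\varepsilon\quad\text{and}\quad|\pi_Y(\mathbf q^k)-g_Y|\le\varepsilon\qquad\text{for all }k .
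$$

In a prisoner's dilemma, this covers tit-for-tat, win-stay lose-shift, grim and the two unconditional strategies. With $(R,S,T,P)=(3,0,5,1)$, for example, cooperating with tit-for-tat earns $3$. The learner of Theorem 2 stays near $9/4$ forever, although it has exact gradients and unlimited time.

### 3.3 Variations on the model: implementation errors

Suppose that $Y$ reverses each intended action with probability $\nu\in(0,1/2)$ and applies (3) to its intended strategy. Mirani and McAvoy [7] asked whether such errors restore robustness, and observed that learning can then be slow. In discounted games, part (a) below gives a positive answer by a standard policy-gradient argument [10–12]. Part (b) gives the cost in time.

**Proposition 1.** *Let $X$ have memory $m$, fix $\nu\in(0,1/2)$, and use a constant learning rate $\eta\in(0,L]$.*

*(a) For any $\lambda<1$, any $n\ge m$ and any $\mathbf q^0$, the payoff $\pi_Y$ converges to the largest value attainable with error rate $\nu$.*

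*(b) Suppose that $X$ is unichain. For every $\varepsilon>0$ there is $c>0$ such that, for all large $L$ and every long-memory learner, with probability at least $1-e^{-cL}$ the first $e^{cL}$ steps raise $\pi_Y$ by at most $\varepsilon$.*

## 4 Discussion

Payoff control has two parts: creating an incentive, and having the co-player respond to it. Our results show that the second part typically fails for a randomly initialized gradient learner with long memory. The opponent needs no hidden rewards or complicated rules for this to happen, and unconditional defection is already an example. The obstacle is the learner's own untrained behavior after actions it has stopped taking. This resembles self-confirming equilibrium [15], in which mistaken beliefs survive off the path of play. Here the learner's information is exact, and what survives off the path is its own poor strategy.

For such learners, Corollary 1 and Proposition 1 make precise the alternative proposed in [7]. Without errors, selfish optimization typically misses a strict best reply. With errors at a fixed rate, it reaches the attainable optimum but needs exponential time to make progress.

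The results have limits. They require memory of at least $L\log L$, and they do not cover a fixed memory in the limit $\lambda\to1$. In that regime, a parameter that follows an abandoned action can still be trained through other histories. They concern the update (3), and not softmax or natural-gradient updates. Finally, when the best reply has ties, Theorem 1 still applies, but we have proved a payoff loss only in the setting of Theorem 2. Typical behavior at fixed memory seems to us the most interesting of these remaining questions.

## Appendix A: Closed actions

We write $\mathbb P$ and $\mathbb E$ for probability and expectation over $\mathbf q^0$. We assume $L\ge2$, so that $\lambda^L\ge1/4$. By the choice of $d$, we also have $\lambda^dL\le1$.

A history $s$ has length $|s|$, and $p(x|s)$ means $p(x|z)$ for its state $z$. Its *children* are the histories $s\cdot xy$ with $p(x|s)>0$. For $q$ distributed as $\rho$, put
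$$\bar q=\mathbb Eq\in(0,1),\qquad v=2\,\mathbb E[q(1-q)]\in(0,1/2].$$

### A.1 The baseline strategy

The *baseline* is the strategy that cooperates independently with probability $\bar q$ in every round.

**Lemma 1.** *Let $X$ be unichain. There are constants $\bar g\in[0,1]$ and $H$ such that the following hold.*

*(a) From any state in round $t$, and for any $t'\ge t$, the baseline's expectation of $\sum_{t\le j<t'}\lambda^j(u_j-\bar g)$ is at most $H\lambda^t$ in absolute value.*

*(b) If $X$ is not an equalizer, then for every $B$ there is $\ell$ such that, from every state, some pure strategy earns an expected undiscounted total of at least $\bar g\ell+B$ in the next $\ell$ rounds.*

*Proof.* A finite chain with one recurrent class has a solution to the Poisson equation [9]. That is, there are $\bar g$ and $h$ such that, in each state $z$,
$$\Delta(z,y):=\sum_xp(x|z)\big[u(x,y)+h(z\cdot xy)\big]-h(z)-\bar g$$
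has mean zero under the baseline's choice of $y$. For any strategy of $Y$,
$$
\mathrm E\,u_j=\bar g+\mathrm E\,h(z_j)-\mathrm E\,h(z_{j+1})+\mathrm E\,\Delta(z_j,y_j).\tag{A.1}
$$
Summation by parts gives (a) with $H=2\max|h|$.

The recurrent class is closed under both actions of $Y$. If $\Delta$ vanished on it, (A.1) would make $X$ an equalizer. So $\Delta(z^*,y^*)>0$ for some recurrent state $z^*$ and action $y^*$. Modify the baseline at $z^*$ only, raising the probability of $y^*$ but keeping it below one. The mean of $\Delta$ is then positive at $z^*$ and zero elsewhere, and $z^*$ has positive limiting frequency from every starting state. By (A.1), the expected excess over $\bar g\ell$ tends to infinity with $\ell$. Over $\ell$ rounds, some pure strategy does at least as well. ∎

### A.2 Values never decrease

Let $V^k(s)$ be the expectation of $\sum_{j\ge|s|}\lambda^ju_j$ after $s$, when $Y$ uses $\mathbf q^k$. The *advantage* $A^k(s)$ is this expectation when $Y$ first plays $C$, minus the same expectation when $Y$ first plays $D$. Let $\mu^k(s)$ be the probability of the history $s$.

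Telescoping over rounds gives the performance difference identity [16]. For any strategy $\mathbf q'$, with values $V'$ and history probabilities $\mu'$,
$$
V'(s)-V^k(s)=\sum_{s'\succeq s}\mu'(s'|s)\,\big(q'(s')-q^k(s')\big)A^k(s'),\tag{A.2}
$$
where the sum is over $s$ and its extensions.

The derivative of $L\pi_Y$ in a parameter is the sum of $\mu^k(s)A^k(s)$ over the histories that use it. Since $n\ge m$, those histories have advantages that are positive multiples of one another. Each $q^k(s)$ therefore moves, if at all, in the direction of $A^k(s)$. By (A.2), every $V^k(s)$ is nondecreasing in $k$; compare [12].

For the rest of this appendix, $X$ is unichain and $Y$ has long memory. Each history with $|s|<d$ then has its own parameter. With $\omega_k=\eta_k/L\le1$,
$$
q^{k+1}(s)=\mathrm{proj}\big(q^k(s)+\omega_k\mu^k(s)A^k(s)\big).\tag{A.3}
$$
Define the *gain* and the *exposure* of $s$ by
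$$G^k(s)=V^k(s)-V^0(s)\ge0,\qquad\tau^k(s)=\sum_{j<k}\omega_j\mu^j(s).$$

### A.3 Recognizing closed actions from the initial strategy

For $|s|\le d$, let $U(s)$ be the expectation of $\sum_{|s|\le j<d}\lambda^ju_j$ after $s$ under $\mathbf q^0$. Then $0\le V^0(s)-U(s)\le1$. By independence of the parameters, $\mathbb EU(s)$ is the corresponding baseline value.

Put $F(s)=U(s)-\mathbb EU(s)$ and $b=2H+5$. Then $F=0$ at length $d$. For $|s|<d$,
$$
F(s)=\xi(s)+\sum_{x,y}p(x|s)\,q^0(y|s)\,F(s\cdot xy),\tag{A.4}
$$
where $\xi(s)$ is $q^0(s)-\bar q$ times the baseline advantage for payoffs before round $d$. Lemma 1(a) gives $|\xi(s)|\le(2H+1)\lambda^{|s|}$, and also
$$
\Big|A^0(s)-\sum_xp(x|s)\big[F(s\cdot xC)-F(s\cdot xD)\big]\Big|\le2H+2=b-3 .\tag{A.5}
$$

Let $K=8/v$, and let $a(s)=b+2\max|F(s')|$, with the maximum over the children $s'$ of $s$. By (A.5), $|A^0(s)|+2\le a(s)$. Set $W=0$ at length $d$, and for $|s|<d$ define
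$$
W(s)=Ka(s)^2+\max_{x,y}\;p(x|s)\Big(q^0(y|s)+\frac1K\Big)W(s\cdot xy).\tag{A.6}
$$
The next lemma says that the play following $s$ can improve very little until the exposure of $s$ reaches $1/W(s)$.

**Lemma 2.** *If $|s|\le d$ and $\tau^k(s)W(s)\le1$, then $G^k(s)\le1+\tau^k(s)W(s)\le2$.*

*Proof.* We use backward induction on $|s|$. At length $d$, we have $G^k(s)\le\lambda^dL\le1$.

Let $|s|<d$. We show by induction on $j\le k$ that
$$|q^j(s)-q^0(s)|\le\tau^j(s)\,a(s).\tag{A.7}$$
This is clear for $j=0$. Suppose it holds up to $j$. Since $\tau^k(s)a(s)\le\tau^k(s)W(s)/K\le1/K$, we have $q^i(y|s)\le q^0(y|s)+1/K$ for $i\le j$. Each child $s'=s\cdot xy$ thus satisfies
$$\tau^j(s')\le\tau^j(s)\,p(x|s)\big(q^0(y|s)+1/K\big),$$
and therefore
$$\tau^j(s')W(s')\le\tau^j(s)\big(W(s)-Ka(s)^2\big)\le1.\tag{A.8}$$
The lemma for the children gives $0\le G^j(s')\le2$, so $|A^j(s)|\le a(s)$. Now (A.3) gives (A.7) for $j+1$.

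Finally,
$$G^k(s)=\sum_{x,y}p(x|s)\,q^k(y|s)\,G^k(s\cdot xy)+\big(q^k(s)-q^0(s)\big)A^0(s).$$
By (A.7), (A.8) and the lemma for the children, this is at most
$$1+\tau^k(s)\big(W(s)-Ka(s)^2\big)+\tau^k(s)a(s)^2\le1+\tau^k(s)W(s).\qquad∎$$

Fix $\delta\in(0,1/2]$, and write $\bar y$ for the action other than $y$. For $|s|<d$, call $y$ *closed at $s$* if the following hold for every $x$ with $p(x|s)>0$:

1. $q^0(y|s)\le\delta$;
2. $W(s\cdot xy)\le1/(2\delta)$;
3. $F(s\cdot x\bar y)\ge F(s\cdot xy)+b$.

**Lemma 3.** *If $y$ is closed at $s$, then $q^k(y|s)\le\delta$ for all $k$.*

*Proof.* By (A.5) and condition 3, the initial advantage of $\bar y$ over $y$ is at least $3$. We show by induction that it is always at least $1$. Suppose this holds at all steps $j<k$. For those steps, (A.3) gives
$$q^{j+1}(y|s)\le\max\{0,\;q^j(y|s)-\omega_j\mu^j(s)\}.$$
Hence $q^j(y|s)\le\delta$ for $j\le k$.

Consider the steps $j<k$ at which $q^j(y|s)>0$. The numbers $\omega_j\mu^j(s)$ for all but the last of these steps sum to at most $\delta$, and the last is at most $1$. Thus $\tau^k(s\cdot xy)\le\delta(\delta+1)\le2\delta$. Condition 2 and Lemma 2 give $G^k(s\cdot xy)\le2$, while $G^k(s\cdot x\bar y)\ge0$. The advantage of $\bar y$ at step $k$ is therefore at least $3-2=1$. ∎

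### A.4 Estimates for a random initial strategy

Let $\mathcal F_s$ be the $\sigma$-field generated by the parameters $q^0(s')$ with $s'\succeq s$ and $|s'|<d$. The variables $F(s)$, $a(s)$ and $W(s)$ are $\mathcal F_s$-measurable, and so is the event that an action is closed at $s$. The parameter $q^0(s)$ and the $\sigma$-fields of the different children of $s$ are independent.

Recursion (A.4) is a smoothing transformation [17], and we bound its moments in the usual way.

**Lemma 4.** *There are $K',B_0\ge1$ and $\gamma_C,\gamma_D\ge0$ such that $\Phi=W^2+K'F^4$ satisfies*
$$
\mathbb E\Phi(s)\le B_0,\qquad\mathbb Ea(s)^2\le B_0,\qquad\mathbb E\big[\Phi(s)\mid\mathcal F_{s'}\big]\le\gamma_y\Phi(s')+B_0
$$
*whenever $|s|<d$ and $s'=s\cdot xy$ is a child of $s$. Here $\gamma_C+\gamma_D\le1-v/2$, and $\gamma_C=\gamma_D$ if $\rho$ is symmetric about $1/2$. The constant $B_0$ is bounded by a polynomial in $1/v$ that depends only on $H$.*

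*Proof.* Write $\mathrm{poly}$ for any quantity bounded by such a polynomial.

Let $M_j=\max_s|\mathbb EF(s)^j|$. This is finite because only finitely many histories are involved, and $M_1=0$. For $j\ge2$, the $j$th powers of the weights in (A.4) have expected sum at most $\mathbb E[q^2+(1-q)^2]=1-v$. Expand the $j$th power of (A.4) and use independence. The terms in which a single child appears to the power $j$ contribute at most $(1-v)M_j$. Every other term is bounded by a constant times a product of lower moments. Taking $j=2,3,4$ in turn gives $M_4\le\mathrm{poly}$, and hence $\mathbb Ea(s)^4\le\mathrm{poly}$.

Put $\gamma_y=(1+1/K)\,\mathbb E\big(q^0(y|s)+1/K\big)^2$. Since $K\ge16$,
$$\gamma_C+\gamma_D=\Big(1+\frac1K\Big)\Big(1-v+\frac2K+\frac2{K^2}\Big)\le1-v+\frac4K=1-\frac v2 .$$
Squaring (A.6) gives
$$
W(s)^2\le\Big(1+\frac1K\Big)\sum_{x,y}p(x|s)^2\Big(q^0(y|s)+\frac1K\Big)^2W(s\cdot xy)^2+(1+K)K^2a(s)^4 .
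$$
Taking expectations yields $\max_s\mathbb EW(s)^2\le\mathrm{poly}$. Conditioning instead on $\mathcal F_{s'}$ yields
$$\mathbb E\big[W(s)^2\mid\mathcal F_{s'}\big]\le\gamma_yW(s')^2+K_1K^3F(s')^4+\mathrm{poly},$$
where $K_1\ge1$ is an absolute constant.

For real $f$ and $f'$, convexity gives $(f+f')^4\le(1+1/K)f^4+O(K^3)f'^4$. Apply this to (A.4), with $f$ the term belonging to $s'$. Since $q^4+K^{-2}\le(q+1/K)^2$, we obtain
$$\mathbb E\big[F(s)^4\mid\mathcal F_{s'}\big]\le(\gamma_y-K^{-2})F(s')^4+\mathrm{poly}.$$
Taking $K'=K_1K^5$ completes the proof. ∎

For a child $s'=s\cdot xy$, let $\mathrm{cap}(s')=\delta$ if $y$ is closed at $s$, and $\mathrm{cap}(s')=1$ otherwise. Let $P_X(s)$ be the product of the probabilities of $X$'s moves along $s$.

**Lemma 5.** *Let $N<d$ and $\theta>0$. Suppose that $\mathcal F_s$-measurable variables $\Gamma(s)\ge1$ satisfy*
$$\mathbb E\big[\mathrm{cap}(s')\,\Gamma(s)\mid\mathcal F_{s'}\big]\le\theta\,\Gamma(s')\tag{A.9}$$
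*for every $s$ with $|s|<N$ and every child $s'$ of $s$. Then every history $s$ of length $N$ satisfies*
$$\mathbb E\sup_k\mu^k(s)\le P_X(s)\,\theta^N\,\mathbb E\Gamma(s).$$

*Proof.* Let $s_0,\dots,s_N=s$ be the initial segments of $s$. Lemma 3 gives, for all $k$ and all learning rates,
$$\mu^k(s)\le P_X(s)\prod_{t=1}^N\mathrm{cap}(s_t).$$
Multiply the right side by $\Gamma(s_0)\ge1$. The factors with $t\ge2$ are $\mathcal F_{s_1}$-measurable, so inside the expectation (A.9) replaces $\mathrm{cap}(s_1)\Gamma(s_0)$ by $\theta\Gamma(s_1)$. Repeat this with $s_2,\dots,s_N$. ∎

## Appendix B: Failure to reach a target strategy

### Proof of Theorem 1

Let $N=\lfloor L\rfloor$.

*Step 1: for each $B$ there is $\rho_1>0$ such that $\mathbb P(F(s)\ge B)\ge\rho_1$ for all $|s|\le N$ and all large $L$.*

Choose $B'>2$ with $(B'-2)/4-2H\ge B+2\sqrt{B_0}$. Take $\ell$ and a pure strategy from Lemma 1(b), applied with $B'$. Assume that $L\ge\ell^2$ and $N+\ell<d$.

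Condition on the parameters used in the $\ell$ rounds after $s$. There are fewer than $4^\ell$ of them, and $0$ and $1$ lie in the support of $\rho$. So with probability bounded below, they are all within $\ell^{-2}$ of that pure strategy.

On this event, the conditional mean of $U(s)$ is the value of following $\mathbf q^0$ for $\ell$ rounds and the baseline afterwards. In those $\ell$ rounds, the perturbation of the pure strategy costs at most $1$. Discounting relative to round $|s|$ also costs at most $1$. Since $\lambda^{|s|}\ge1/4$, Lemma 1(a) shows that the conditional mean of $F(s)$ is at least $(B'-2)/4-2H$.

The difference between $F(s)$ and its conditional mean is a convex combination of values of $F$ at length $|s|+\ell$. Its conditional second moment is therefore at most $B_0$. By Chebyshev's inequality, $F(s)\ge B$ with conditional probability at least $3/4$.

*Step 2: inequality (A.9) holds with some $\theta<1$.*

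Set $B=4B_0/v$ and $\delta=1/(2B)$. Let $s'=s\cdot xy$ with $|s'|\le N$, and suppose that $\Phi(s')\le B$. Then $W(s')\le B$ and $|F(s')|\le B$. The action $y$ is closed at $s$ if the following also hold:

- $q^0(y|s)\le\delta$;
- the other child in which $Y$ plays $y$, if there is one, has $\Phi\le B$;
- each child in which $Y$ plays $\bar y$ has $F\ge B+b$.

These events are independent of one another and of $\mathcal F_{s'}$. By the assumption on $\rho$, Markov's inequality and Step 1, they occur together with probability at least some $\rho_0>0$ that does not depend on $L$. Hence
$$\mathbb E[\mathrm{cap}(s')\mid\mathcal F_{s'}]\le1-\rho_0/2\qquad\text{when }\Phi(s')\le B .$$

Put $J=4B_0/\rho_0$ and $\Gamma=\Phi+J$. By Lemma 4, the left side of (A.9) is at most
$$
\begin{cases}
(1-v/2)\,\Phi(s')+(1-\rho_0/4)\,J & \text{if }\Phi(s')\le B,\\
(1-v/4)\,\Phi(s')+J & \text{if }\Phi(s')>B .
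\end{cases}
$$
Both expressions are at most $\theta\,\Gamma(s')$, where
$$\theta=\max\Big\{1-\frac v2,\;1-\frac{\rho_0}4,\;1-\frac{vB}{4(B+J)}\Big\}<1 .$$

*Step 3: counting departures.*

Fix a subset of the first $N$ rounds. The histories of length $N$ in which $Y$ departs from $\sigma$ in exactly those rounds satisfy $\sum_sP_X(s)=1$, because they are the possible plays of one pure strategy.

For small enough $c_1>0$, there are at most $\theta^{-N/2}$ subsets of size at most $c_1N$. Lemma 5 therefore gives
$$\mathbb E\sup_k\Pr\nolimits_{\mathbf q^k}(\text{at most }c_1N\text{ departures})\le(B_0+J)\,\theta^{N/2}.$$
Markov's inequality proves the theorem, with a sufficiently small $c$. ∎

### Proof of Corollary 1

A strategy with a strict best reply is not an equalizer. Indeed, following $\sigma$ earns $g^*$ in the long run, while always departing from it earns at most $g^*-\Delta^*$.

Take expectations in (2), multiply by $\lambda^t$ and sum by parts. Every strategy of $Y$ satisfies
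$$L\pi_Y\le Lg^*+2\max|h^*|-\Delta^*\sum_t\lambda^t\Pr(Y\text{ departs from }\sigma\text{ in round }t).$$
The strategy $\sigma$ itself earns $L\pi_Y\ge Lg^*-2\max|h^*|$. On the event of Theorem 1, the sum above is at least $cL/8$ for large $L$. This proves the first claim, after decreasing $c$.

Now let $X$ be a pcZD strategy, with $S+T<2R$. Write $p_z=p(C|z)$ and $Q=\chi(R-S)+T-R>0$. From (1),
$$
\begin{aligned}
1-p_{CC}+p_{DC}&=\phi Q,\\
p_{CC}-p_{CD}&=\phi\big(\chi(T-R)+R-S\big),\\
p_{DC}-p_{DD}&=\phi\big(\chi(P-S)+T-P\big).
\end{aligned}
$$
In particular, $X$ is not "repeat," so it is unichain.

Take $h^*(z)=\beta p_z$, where $\beta=(R-S)/(1-p_{CC}+p_{DC})$. For $y=C$, the left side of (2) equals $S+\beta p_{DC}$ in every state. For $y=D$ it is smaller by
$$
\begin{aligned}
&p_z\big[R-T+\beta(p_{CC}-p_{CD})\big]+(1-p_z)\big[S-P+\beta(p_{DC}-p_{DD})\big]\\
&\qquad=\frac{T-S}{Q}\Big[p_z(2R-S-T)+(1-p_z)(R-P)\Big]>0 .
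\end{aligned}
$$
Thus unconditional cooperation is a strict best reply.

Finally, (1) says that, given the outcome of round $t$,
$$\Pr(x_{t+1}=C)-\mathbf 1\{x_t=C\}=\phi\big[(u_{X,t}-\kappa)-\chi(u_t-\kappa)\big],$$
where $u_{X,t}$ is $X$'s payoff in that round. Summation by parts gives $\pi_X-\kappa=\chi(\pi_Y-\kappa)+O(1/L)$, uniformly over $Y$'s strategies. This transfers the loss to $X$. ∎

**Remark 1.** The constants above depend on $X$ only through $H$, the integer $\ell$ of Lemma 1(b), $\max|h^*|$ and $\Delta^*$. For memory-one strategies, take the states to be the four outcomes and the empty history. By continuity, these quantities can then be chosen uniformly near any pcZD strategy. The loss to $Y$ therefore also occurs against the $\lambda$-dependent ZD strategies of [6], along any family that converges to a pcZD strategy as $\lambda\to1$.

## Appendix C: Nearly pure initial strategies

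Assume the hypotheses of Theorem 2, with $\alpha\le1$. Then $\bar q=1/2$, so $H$ and $b$ do not depend on $\alpha$. Also $v=\alpha/(2\alpha+1)$, so $B_0$ is polynomially bounded in $1/\alpha$.

Take $\delta=\exp(-\alpha^{-1/2})$. We write $o(1)$ for quantities that tend to zero as $\alpha\to0$, uniformly in $L$ and in the history. In particular, $B_0\delta^{1/4}=o(1)$. The density of $\rho$ is at most $\alpha/(q(1-q))$, so
$$\mathbb P\big(\delta<q^0(s)<1-\delta\big)\le2\sqrt\alpha=o(1).\tag{C.1}$$

Since $X$ is deterministic, each history has two children. The *default* child is the one to which $\mathbf q^0$ gives probability greater than $1/2$. It is chosen by a fair coin, independently of the parameters at all other histories.

Fix $\Lambda\ge1$ and put $N=\lceil\Lambda L\rceil$. Let $\Psi_s$ be the distribution function of $F(s)$. The next lemma says that these distributions are spread out and nearly equal to one another.

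**Lemma 6.** *For every $\zeta>0$, if $\alpha$ is small enough and $L$ is large enough, then*
$$\Psi_s(f+b)\le\Psi_{s'}(f)+\zeta$$
*for all real $f$ and all histories $s,s'$ whose lengths are at most $N$ and differ by at most one. The threshold for $L$ does not depend on $\alpha$.*

*Proof.* Fix a recurrent state $z^*$. There are two sequences $w,w'$ of $Y$'s actions, of equal length, that lead from $z^*$ back to $z^*$ and have different total payoffs. Suppose not. Then all closed walks at $z^*$ have the same mean payoff, as one sees by repeating two of them to a common length. Any play in the recurrent class becomes such a walk after adding boundedly many rounds, so $X$ would be an equalizer.

We couple two runs of fair coin tosses, started from $s$ and $s'$, by a standard random-walk coupling [18]. If one history is shorter, let its run make one move first. Run the two independently until their states agree. This happens almost surely, because the chain is unichain and aperiodic.

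After that, use the same coins, with one exception. Whenever the runs are at $z^*$, the second copies the next $|w|$ actions of the first, except that the blocks $w$ and $w'$ are interchanged. Both runs still consist of independent fair tosses, and their states agree at the end of each block. The difference between their total payoffs performs a nondegenerate symmetric random walk, so it eventually exceeds any given level $B$. From then on, use the same coins.

Let $t=\max\{|s|,|s'|\}$. There is thus an $\ell$, independent of $\alpha$ and $L$, with the following property. With probability at least $1-\zeta/2$, in round $t+\ell$ the two states agree and the first run has earned at least $B$ more than the second. We have $\lambda^t\ge4^{-\Lambda}/2$. Choosing first $B$ and then $L$ large, we make the discounted difference at least $b+2H+3$ and ensure that $N+\ell<d$.

Now follow default children from $s$ down to length $t+\ell$. This is a run of fair coin tosses. Given the run, the law of $U$ at its endpoint depends only on the length and state of that endpoint.

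By (C.1) and Lemma 4, with probability $1-o(1)$ every history before the endpoint has non-default probability at most $\delta$ and satisfies $a\le\delta^{-1/2}$. At such a history, replacing the mixed action by the default changes $U$ by at most $\delta a\le\delta^{1/2}$. So, up to an error of $(\ell+1)\delta^{1/2}$, the value $U(s)$ equals the discounted payoff along the run plus $U$ at the endpoint. The same holds for $s'$.

Couple the two runs as above, and use the same endpoint value when the states agree. For small $\alpha$, this couples copies of $U(s)$ and $U(s')$ so that $U(s)\ge U(s')+b+2H+2$ with probability at least $1-\zeta$. Their means differ by at most $2H+1$, by Lemma 1(a). Hence $F(s)>F(s')+b$ with probability at least $1-\zeta$, which proves the lemma. ∎

### Proof of Theorem 2

*Step 1: no history ever becomes much more likely than under coin tossing.*

Fix $r\ge1$, and choose $\zeta>0$ with $e^{3r\zeta}(1+1/r)\le1+2/r$. Define
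$$\psi(s)=\exp\big(r\,\Psi_s(F(s))\big)\in[1,e^r],\qquad\Gamma(s)=\psi(s)+\delta^{1/4}\Phi(s).$$
We claim that (A.9) holds with $\theta=\frac12(1+3/r)$, for small $\alpha$ and large $L$.

Let $s'$ and $s''$ be the two children of $s$, and condition on $\mathcal F_{s'}$ throughout. Since $\rho$ is symmetric, $\gamma_y\le1/2$, and Lemma 4 gives
$$\mathbb E\big[\delta^{1/4}\Phi(s)\mid\mathcal F_{s'}\big]\le\tfrac12\,\delta^{1/4}\Phi(s')+o(1).\tag{C.2}$$
If $\Phi(s')>\delta^{-1/2}$, then $\Gamma(s')>\delta^{-1/4}$. In that case $\psi(s)\le e^r=o(1)\,\Gamma(s')$, and the claim follows.

Suppose instead that $\Phi(s')\le\delta^{-1/2}$. For small $\alpha$ we then have $W(s')\le1/(2\delta)$ and $|F(s')|\le\delta^{-1/2}$. Outside an event of conditional probability $o(1)$, the non-default probability at $s$ is at most $\delta$ and $|F(s'')|\le\delta^{-1/2}$. By (A.4), $F(s)$ then exceeds $F$ at the default child by at most $b$. By Lemma 6, $\psi(s)$ is at most $e^{r\zeta}$ times $\psi$ at the default child. There are two cases, each of probability $1/2$.

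If the default child is $s'$, the contribution to the conditional mean of $\mathrm{cap}(s')\psi(s)$ is at most $\frac12e^{r\zeta}\psi(s')$.

If the default child is $s''$, the action leading to $s'$ satisfies conditions 1 and 2 for being closed. So $\mathrm{cap}(s')=\delta=o(1)$ unless $F(s'')<F(s')+b$. In the latter event, Lemma 6 gives
$$\Psi_{s''}(F(s''))\le\Psi_{s'}(F(s'))+\zeta .$$
Lemma 6, applied with both histories equal to $s''$, also shows that the atoms of $F(s'')$ have mass at most $\zeta$. Hence there is a uniform variable $\Theta$ on $[0,1]$, independent of $\mathcal F_{s'}$ and $q^0(s)$, with $\Theta\le\Psi_{s''}(F(s''))\le\Theta+\zeta$. This case therefore contributes at most
$$o(1)+\frac12e^{r\zeta}\int_0^{\Psi_{s'}(F(s'))+\zeta}e^{r(f+\zeta)}\,df\;\le\;o(1)+\frac{e^{3r\zeta}}{2r}\,\psi(s').$$

Adding the two cases and using $\psi\ge1$, we get
$$\mathbb E\big[\mathrm{cap}(s')\psi(s)\mid\mathcal F_{s'}\big]\le\Big(\tfrac12\big(1+2/r\big)+o(1)\Big)\psi(s').$$
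Together with (C.2), this proves the claim. By Lemma 5, every history $s$ of length $N$ satisfies
$$\mathbb E\sup_k\mu^k(s)\le(e^r+1)\,e^{3N/r}\,2^{-N}.\tag{C.3}$$

*Step 2: payoffs.*

Call a history of length $N$ *atypical* if, for at least one player $i$ with round payoffs $u_{i,t}$,
$$\Big|(1-\lambda)\sum_{t<N}\lambda^t(u_{i,t}-g_i)\Big|>\varepsilon/3 .$$
Under coin tossing, the Poisson equation for player $i$ writes $u_{i,t}-g_i$ as a telescoping term plus a bounded martingale difference. Since $\sum_t\lambda^{2t}\le L$, the Azuma–Hoeffding inequality shows that at most a fraction $4e^{-c_1L}$ of the $2^N$ histories are atypical, for large $L$. Here $c_1>0$ depends only on $\varepsilon$, the game and $X$.

Choose $\Lambda$ with $e^{-\Lambda}\le\varepsilon/3$, and then $r$ with $3(\Lambda+1)/r\le c_1/2$. Summing (C.3) over the atypical histories gives
$$\mathbb E\sup_k\Pr\nolimits_{\mathbf q^k}(\text{atypical})\le4(e^r+1)\,e^{-c_1L/2}.$$
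By Markov's inequality, with probability at least $1-e^{-cL}$ every iterate gives the atypical histories probability at most $\varepsilon/3$. The rounds from $N$ onward have total weight $\lambda^N\le\varepsilon/3$. Hence $|\pi_i(\mathbf q^k)-g_i|\le\varepsilon$ for both players and all $k$. ∎

## Appendix D: Implementation errors

### Proof of Proposition 1

Let $\mathbf q^k$ now denote the effective strategy, whose parameters lie in $[\nu,1-\nu]$. It follows projected gradient ascent on this smaller cube, with rate $\eta'=(1-2\nu)^2\eta$. As in Appendix A.2, each $q^k(s)$ moves in the direction of $A^k(s)$.

(a) Fix a history $s$. Because of the errors, $\mu^k(s)\ge\mu_s$ for all $k$, where $\mu_s>0$ is a constant. Put
$$I^k(s)=\max_{f\in[\nu,1-\nu]}\big(f-q^k(s)\big)A^k(s)\le|A^k(s)|\le\lambda^{|s|}L .$$
At step $k$, the parameter used at $s$ either reaches the maximizing endpoint or moves by at least $\eta'\mu_s|A^k(s)|/L$. All terms of (A.2) with $\mathbf q'=\mathbf q^{k+1}$ are nonnegative, so
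$$L\big(\pi_Y(\mathbf q^{k+1})-\pi_Y(\mathbf q^k)\big)\ge\mu_s\min\big\{I^k(s),\;\eta'\mu_sI^k(s)^2/L\big\}.$$
The left side is summable in $k$, so $I^k(s)\to0$.

By (A.2) again, no strategy with probabilities in $[\nu,1-\nu]$ earns more than
$$\pi_Y(\mathbf q^k)+L^{-1}\sum_t\max_{|s|=t}I^k(s).$$
The sum tends to zero by dominated convergence.

(b) Define $H$, $b$ and $F$ as in Appendix A, using the law of the effective initial parameters. Let $t_0=\lceil c_1L\rceil$, with $c_1\le\varepsilon/4$ to be chosen.

Unrolling (A.4) writes $F(s)$ as a sum over rounds $t$ of martingale differences bounded by $b\lambda^t$. The Azuma–Hoeffding inequality gives
$$\mathbb P\big(|F(s)|>\varepsilon L/4\big)\le2\exp\big(-\varepsilon^2L/(32b^2)\big).$$
For small $c_1$, we can take a union bound over the at most $4^{t_0}$ histories of length $t_0$. Outside an event of exponentially small probability, their values $V^0(s)$ then differ by at most $\varepsilon L/2+2H+1$.

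Every history satisfies $\mu^k(s)\le(1-\nu)^{|s|}$. So in $k\le e^{cL}$ steps, a parameter with $t_0\le|s|<d$ moves by at most $kL(1-\nu)^{t_0}$. This is at most $L^{-2}$ when $c$ is small and $L$ is large.

Apply (A.2) to compare $\mathbf q^k$ with $\mathbf q^0$ at a history $s$ of length $t_0$. The extensions shorter than $d$ contribute at most $1$, and the remaining ones contribute at most $\lambda^dL\le1$. Thus $G^k(s)\le2$. The first $t_0$ rounds contribute at most $t_0$ to the total gain, and so
$$L\big(\pi_Y(\mathbf q^k)-\pi_Y(\mathbf q^0)\big)\le t_0+2+\varepsilon L/2+2H+1\le\varepsilon L$$
for large $L$. ∎
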